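\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{Assum}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Cor}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\square$\par}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of Identifiability for\\[4pt] Co-Clustering with Censored Data}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The censored Gaussian latent block model (CGLBM) groups the rows and columns of a matrix whose entries are recorded exactly only within known limits. Fang, Liu, and Zhang proved that its parameters are identifiable up to relabeling. Their proof uses analytic continuation to undo the censoring, moment generating functions to separate the Gaussian components, and a factorization argument to turn a matching of blocks into row and column permutations. We give a shorter proof that needs none of these steps. Repeated differentiation inside the range of exact reports identifies the joint law of the means and variances attached to the cells. Conditional on the mean and variance of one cell, three neighboring cells then display the whole parameter. The proof is self-contained and adds no assumptions. It also identifies the class numbers and allows certain ties between blocks.
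\end{abstract}

\noindent\underline{\bf Short title}: Identifiability of CGLBM

\section{Introduction}\label{sec:introduction}

A latent block model explains a data matrix through hidden classes of rows and of columns, with one distribution for each pair of classes \citep{govaert2003}. When the entries are measured by an instrument with detection limits, some of them are known only to lie in a tail. \citet{fang2026} proposed the censored Gaussian latent block model (CGLBM) for such data. They showed that censoring creates no new ambiguity about the parameter (their Proposition~1). From this they deduced that a model with positive class proportions and distinct blocks is identifiable from a matrix with at least two rows and two columns (their Corollary~1).

Their proof, the only one of which we are aware, first extends an equality of densities from the range of exact reports to the whole space, applying the identity theorem to one entry at a time. It next proves linear independence of univariate Gaussian densities from the growth of their moment generating functions, and passes to products by Fubini's theorem. The law of one cell then yields a bijection between the blocks of two parameter values. Comparing coefficients in two bivariate densities shows that this bijection splits into a row permutation and a column permutation, and a final summation recovers the class proportions.

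Related results rest on the identifiability of finite Gaussian mixtures \citep{teicher1963,yakowitz1968} and of mixtures of product measures \citep{teicher1967}. The closest is Theorem~12 of \citet{allman2011}, which identifies a weighted stochastic block model with distinct edge parameters from the mixing distribution of a triangle. \citet{matias2018} obtained an analogue for Poisson process edges, and \citet{tomarchio2026} treated Gaussian mixtures whose components form a grid of means and covariances. These results do not involve detection limits. The usual passage from censored to uncensored Gaussian mixtures is the identity theorem, as noted by \citet{tai2023}.

We prove both results of \citet{fang2026} in two steps, without invoking any theorem on mixtures. As in \citet{allman2011}, the plan is to identify a mixing distribution and then read the parameter from it. First, we separate the mixture components by differentiation. Since differentiation is local and works in any dimension, one induction replaces the analytic continuation, the moment generating functions, and the passage to products. The induction itself is classical. It is the textbook argument for the independence of the functions $x^ke^{\lambda x}$, and the one-variable statement is an elementary case of the theorem of \citet{borel1897} on sums of exponentials. \citet{fraiman2024} applied a result of this type to Gaussian characteristic functions. We apply it to the densities, which remain observable between the detection limits. Second, we condition on the mean and variance of a single cell. This fixes one row class and one column class, against which all the others can be labeled, so no bijection of blocks has to be constructed or factored.

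Section~\ref{sec:model} sets out the model and states the results, and Section~\ref{sec:discussion} examines the role of the assumptions. Complete proofs appear in the Supplementary Appendix.

\section{Censored Gaussian latent block model}\label{sec:model}

\subsection{Latent classes and cell parameters}

Consider an $n\times m$ matrix with $K$ row classes and $L$ column classes. The parameter $\theta=(\pi,\rho,\beta)$ consists of probability vectors $\pi=(\pi_1,\ldots,\pi_K)$ and $\rho=(\rho_1,\ldots,\rho_L)$, together with a $K\times L$ table of block parameters
\[
\beta_{k\ell}=(\mu_{k\ell},\sigma_{k\ell}^2)\in\mathbb R\times(0,\infty).
\]
Row labels $Z_1,\ldots,Z_n$ are drawn from $\pi$ and column labels $W_1,\ldots,W_m$ from $\rho$, all independently. Given the labels, the entries of the measurement matrix $\mathbf Y=(Y_{ij})$ are independent and Gaussian, and the mean and variance of $Y_{ij}$ form the pair
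\[
B_{ij}=\beta_{Z_iW_j}.
\]
We call $\mathbf B=(B_{ij})$ the \emph{cell parameter array}. It takes finitely many values, and its law is unchanged when the classes are relabeled.

For a fixed array $\mathbf b$ with entries $b_{ij}=(u_{ij},v_{ij})$, let $f_{\mathbf b}$ be the joint density of independent $\mathcal N(u_{ij},v_{ij})$ variables. Then $\mathbf Y$ has the continuous density
\begin{equation}\label{eq:mixture}
g_\theta(\mathbf y)=\sum_{\mathbf b}\mathbb P_\theta(\mathbf B=\mathbf b)\,f_{\mathbf b}(\mathbf y),
\end{equation}
and each component is the exponential of a polynomial:
\begin{equation}\label{eq:exponent}
f_{\mathbf b}(\mathbf y)=f_{\mathbf b}(\mathbf 0)\,e^{q_{\mathbf b}(\mathbf y)},
\qquad
q_{\mathbf b}(\mathbf y)=\sum_{i=1}^n\sum_{j=1}^m
\left(\frac{u_{ij}}{v_{ij}}\,y_{ij}-\frac{1}{2v_{ij}}\,y_{ij}^2\right).
\end{equation}

\subsection{Censored reports}

The analyst sees the matrix $\mathbf D$ of reports $D_{ij}=R_{ij}(Y_{ij})$, where a report may be a real number or an interval. The three assumptions in this section are those of \citet{fang2026}.

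\begin{Assum}[Type I censoring design]\label{assum:design}
Each $R_{ij}$ is a known, nonrandom, measurable map that is the same for all labels and parameter values. It acts as the identity on some nonempty open interval $I_{ij}$, and it sends no point outside $I_{ij}$ into $I_{ij}$.
\end{Assum}

The interval $I_{ij}$ may be arbitrarily short and may change from cell to cell.

\subsection{Identifiability}

Recovering the classes requires that each of them can occur and that the blocks can be told apart.

\begin{Assum}[Positive class proportions]\label{assum:positive}
No entry of $\pi$ or $\rho$ is zero.
\end{Assum}

\begin{Assum}[Distinct block distributions]\label{assum:distinct}
The table $\beta$ has $KL$ different entries.
\end{Assum}

Let $\widetilde\theta=(\widetilde\pi,\widetilde\rho,\widetilde\beta)$ be a second parameter value, whose class numbers $(\widetilde K,\widetilde L)$ need not equal $(K,L)$. The notation $\theta\sim\widetilde\theta$ means that $(\widetilde K,\widetilde L)=(K,L)$ and that, for some permutations $s$ and $t$ of the row and column classes,
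\[
\widetilde\pi_{s(k)}=\pi_k,\qquad
\widetilde\rho_{t(\ell)}=\rho_\ell,\qquad
\widetilde\beta_{s(k)t(\ell)}=\beta_{k\ell}
\qquad\text{for all }k,\ell.
\]
We write $\mathbb P_\theta^{\mathbf X}$ for the law of a random array $\mathbf X$ under $\theta$. The only analytic input is the following classical fact.

\begin{Lem}[Local independence of exponentials]\label{lem:exponentials}
Let $p_1,\ldots,p_N$ and $q_1,\ldots,q_N$ be real polynomials on $\mathbb R^d$, with $q_r-q_{r'}$ nonconstant whenever $r\neq r'$. If $\sum_{r=1}^Np_re^{q_r}$ vanishes on a nonempty open set, then $p_1=\cdots=p_N=0$.
\end{Lem}

Section~\ref{app:lemma} proves the lemma by differentiating away one term at a time. Applied to Equation~\eqref{eq:mixture} on the range of exact reports, it shows that the reports determine the mixture weights.

\begin{proposition}[Reporting equivalence]\label{prop:reporting}
Under Assumption~\ref{assum:design}, the following are equivalent for any $\theta$ and $\widetilde\theta$:
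\[
\text{\rm(a)}\ \ \mathbb P_\theta^{\mathbf D}=\mathbb P_{\widetilde\theta}^{\mathbf D},
\qquad
\text{\rm(b)}\ \ \mathbb P_\theta^{\mathbf Y}=\mathbb P_{\widetilde\theta}^{\mathbf Y},
\qquad
\text{\rm(c)}\ \ \mathbb P_\theta^{\mathbf B}=\mathbb P_{\widetilde\theta}^{\mathbf B}.
\]
\end{proposition}

The equivalence of (a) and (b) is Proposition~1 of \citet{fang2026}. In Section~\ref{app:proposition} it comes as a by-product of the implication from (a) to (c), which also reduces identifiability to a question about a finitely valued array.

\begin{Cor}[Identifiability]\label{cor:identifiability}
Let $n\geq2$ and $m\geq2$, and let Assumption~\ref{assum:design} hold. If $\theta$ and $\widetilde\theta$ both satisfy Assumptions~\ref{assum:positive} and~\ref{assum:distinct}, then
\[
\mathbb P_\theta^{\mathbf D}=\mathbb P_{\widetilde\theta}^{\mathbf D}
\quad\Longleftrightarrow\quad
\theta\sim\widetilde\theta.
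\]
\end{Cor}

This is Corollary~1 of \citet{fang2026}, except that equality of the class numbers is a conclusion here. The reason is visible in the upper left corner of $\mathbf B$. Given $B_{11}=\beta_{11}$,
\[
\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix}
=
\begin{pmatrix}\beta_{11}&\beta_{1\ell}\\\beta_{k1}&\beta_{k\ell}\end{pmatrix}
\qquad\text{with probability }\pi_k\rho_\ell.
\]
Thus $B_{21}$ names a row class, $B_{12}$ names a column class, and $B_{22}$ gives the parameter of the block where they meet. Section~\ref{app:corollary} writes this argument out.

\section{Discussion}\label{sec:discussion}

We derived identifiability of CGLBM from one induction and one conditional distribution. Censoring requires no separate treatment, because the argument never leaves the range of exact reports.

The proof also shows how much of Assumption~\ref{assum:distinct} is used. Section~\ref{app:corollary} needs only a pair that occurs exactly once in each of the two tables and whose row and column, in each table, are free of repeated entries. That pair plays the role of $\beta_{11}$, and ties elsewhere do no harm. For example, consider the additive family $\mu_{k\ell}=a_k+c_\ell$, with distinct $a_k$, distinct $c_\ell$, and positive class proportions. The block with the smallest mean has the required properties, and its parameter is determined by the law of $B_{11}$. Corollary~\ref{cor:identifiability} therefore holds for any two members of this family. The family includes $\mu_{k\ell}=k+\ell$ with a common variance, which violates Assumption~\ref{assum:distinct} when $K,L\geq2$.

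The size condition cannot be dropped. Take $n=1$, $K=L=2$, and $\rho=(1/2,1/2)$, with four distinct blocks. Given $Z_1=k$, the entries of $\mathbf B$ are independent and uniform on $\{\beta_{k1},\beta_{k2}\}$. Exchanging $\beta_{21}$ and $\beta_{22}$ then preserves the law of the reports, although it is not a relabeling. The case $m=1$ is symmetric.

\begin{thebibliography}{99}

\bibitem[Allman et~al.(2011)]{allman2011}
Allman, E.~S., Matias, C., and Rhodes, J.~A. (2011). Parameter identifiability in a class of random graph mixture models. \emph{Journal of Statistical Planning and Inference}, 141, 1719--1736.

\bibitem[Borel(1897)]{borel1897}
Borel, \'E. (1897). Sur les z\'eros des fonctions enti\`eres. \emph{Acta Mathematica}, 20, 357--396.

\bibitem[Fang et~al.(2026)]{fang2026}
Fang, K., Liu, M., and Zhang, Q. (2026). Model-based co-clustering for censored data. arXiv:2611.01253.

\bibitem[Fraiman et~al.(2024)]{fraiman2024}
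Fraiman, R., Moreno, L., and Ransford, T. (2024). A Cram\'er--Wold theorem for mixtures. arXiv:2410.22038.

\bibitem[Govaert and Nadif(2003)]{govaert2003}
Govaert, G., and Nadif, M. (2003). Clustering with block mixture models. \emph{Pattern Recognition}, 36, 463--473.

\bibitem[Matias et~al.(2018)]{matias2018}
Matias, C., Rebafka, T., and Villers, F. (2018). A semiparametric extension of the stochastic block model for longitudinal networks. \emph{Biometrika}, 105, 665--680.

\bibitem[Tai and Aragam(2023)]{tai2023}
Tai, W.~M., and Aragam, B. (2023). Learning mixtures of Gaussians with censored data. arXiv:2305.04127.

\bibitem[Teicher(1963)]{teicher1963}
Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 34, 1265--1269.

\bibitem[Teicher(1967)]{teicher1967}
Teicher, H. (1967). Identifiability of mixtures of product measures. \emph{Annals of Mathematical Statistics}, 38, 1300--1302.

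\bibitem[Tomarchio et~al.(2026)]{tomarchio2026}
Tomarchio, S.~D., Scaffidi Domianello, L., and Punzo, A. (2026). Gaussian mixture models with distinct mean and covariance prototypes. arXiv:2612.24973.

\bibitem[Yakowitz and Spragins(1968)]{yakowitz1968}
Yakowitz, S.~J., and Spragins, J.~D. (1968). On the identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 39, 209--214.

\end{thebibliography}

\section*{Supplementary Appendix}
\appendix

\section{Supporting results for Section 2}

\subsection{Proof of Lemma~\ref{lem:exponentials}}\label{app:lemma}

\begin{proof}
We use induction on $N$. The case $N=1$ holds because a polynomial that vanishes on a nonempty open set is zero. For $N\geq2$, it suffices by symmetry to show that $p_1=0$. Dividing the relation by $e^{q_N}$, we may assume that $q_N=0$. Then $q_1$ is nonconstant, so some first-order partial derivative $\partial$ satisfies $\partial q_1\neq0$.

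For a polynomial $p$, put $T_rp=\partial p+p\,\partial q_r$, so that $\partial(pe^{q_r})=(T_rp)e^{q_r}$. Choose $h$ with $\partial^hp_N=0$. Applying $\partial^h$ to the relation gives
\[
\sum_{r=1}^{N-1}(T_r^hp_r)\,e^{q_r}=0
\]
on the same open set, and the induction hypothesis yields $T_1^hp_1=0$. But $p\neq0$ implies $T_1p\neq0$, since $\deg(p\,\partial q_1)\geq\deg p>\deg\partial p$. Hence $p_1=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reporting}}\label{app:proposition}

\begin{proof}
Equation~\eqref{eq:mixture} shows that (c) implies (b), and (b) implies (a) because $\mathbf D$ is a fixed function of $\mathbf Y$.

Assume (a), and let $I=\prod_{i,j}I_{ij}$. By Assumption~\ref{assum:design}, $\{\mathbf D\in A\}=\{\mathbf Y\in A\}$ for every Borel set $A\subset I$. The continuous densities $g_\theta$ and $g_{\widetilde\theta}$ therefore agree on the open set $I$. By Equations~\eqref{eq:mixture} and~\eqref{eq:exponent},
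\[
\sum_{\mathbf b}
\left\{\mathbb P_\theta(\mathbf B=\mathbf b)-\mathbb P_{\widetilde\theta}(\mathbf B=\mathbf b)\right\}
f_{\mathbf b}(\mathbf 0)\,e^{q_{\mathbf b}}=0
\qquad\text{on }I,
\]
where $\mathbf b$ runs over the finitely many arrays that can occur under either parameter value. The coefficients of $y_{ij}^2$ and $y_{ij}$ in $q_{\mathbf b}$ determine $v_{ij}$ and $u_{ij}$, so $q_{\mathbf b}-q_{\mathbf b'}$ is nonconstant for $\mathbf b\neq\mathbf b'$. Since $f_{\mathbf b}(\mathbf 0)>0$, Lemma~\ref{lem:exponentials} gives (c).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:identifiability}}\label{app:corollary}

\begin{proof}
Relabeling preserves the law of $\mathbf B$, and hence that of $\mathbf D$. Conversely, suppose the report laws agree. By Proposition~\ref{prop:reporting}, $\mathbf B$ has the same law in both models. The event $E=\{B_{11}=\beta_{11}\}$ has positive probability, so $\beta_{11}$ occurs in $\widetilde\beta$. Relabel $\widetilde\theta$ so that $\widetilde\beta_{11}=\beta_{11}$. By Assumption~\ref{assum:distinct}, $E=\{Z_1=W_1=1\}$ in both models, and this event is independent of $(Z_2,W_2)$.

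Given $E$, the entry $B_{21}$ takes the distinct values $\beta_{k1}$ with probabilities $\pi_k>0$ in one model, and the distinct values $\widetilde\beta_{k1}$ with probabilities $\widetilde\pi_k>0$ in the other. These laws coincide. Hence $\widetilde K=K$, and reordering rows $2,\ldots,K$ of $\widetilde\theta$ gives $\widetilde\beta_{k1}=\beta_{k1}$ and $\widetilde\pi_k=\pi_k$ for all $k$. In the same way, the law of $B_{12}$ given $E$ shows that $\widetilde L=L$, and reordering columns $2,\ldots,L$ gives $\widetilde\beta_{1\ell}=\beta_{1\ell}$ and $\widetilde\rho_\ell=\rho_\ell$ for all $\ell$.

Finally, for each $(k,\ell)$, the event $E\cap\{B_{21}=\beta_{k1},\,B_{12}=\beta_{1\ell}\}$ has positive probability and forces $(Z_2,W_2)=(k,\ell)$ in both models. On this event, $B_{22}$ equals $\beta_{k\ell}$ in one model and $\widetilde\beta_{k\ell}$ in the other. Hence $\widetilde\beta_{k\ell}=\beta_{k\ell}$, and the relabeled $\widetilde\theta$ equals $\theta$.
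\end{proof}

\end{document}
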